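# Necessary and Sufficient Conditions for the Asymptotic Normality of Robust Estimators of Discontinuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider local estimators of a regression function about which only two things are known. They are asymptotically linear when the function is a step function, and they are invariant under permutations within given blocks of observations, where no block crosses the jump. For i.i.d. errors with an arbitrary distribution, any fixed design and any regression function, we give a necessary and sufficient condition for all these estimators to be asymptotically normal with bounded standardized bias. This extends a theorem of Müller (2002), which needs a smooth positive error density, the rectangular kernel and the bandwidth $M^{-1/3}$ for $M$ observations. For equidistant designs and errors with finite Fisher information of order two we reach the bandwidth $M^{-1/5}$ in two cases. The first concerns even kernels at points where the function is twice differentiable. The second concerns symmetric location equivariant estimators, with a corrected centering, at jumps whose size lies outside a meagre set.

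**Key words** Robust Estimators, Nonparametric Regression, Jumps, Bandwidth, Contiguity, Permutation Mixtures.

## 1 Introduction

Suppose that a function $\mu$, which may jump at $t_0$, is observed at $M$ fixed points with independent errors of distribution $P$. To estimate $\mu(t_0)$ without blurring the jump, one can apply a robust location estimator to the observations in a band around $t_0$. Asymptotic results for particular estimators of this kind are due to Härdle and Gasser (1984), Koch (1996), Chu et al. (1998) and Hillebrand and Müller (2007), among others.

Müller (2002) treated all asymptotically linear estimators at once. She proved their asymptotic normality at jumps by showing that the observations in the band are contiguous to observations of a step function. This argument confines the bandwidth to the order $M^{-1/3}$, a limitation she points out, while the optimal order for twice differentiable functions is $M^{-1/5}$. Her theorem also requires an equidistant design, the rectangular kernel, and errors which are normal or have a three times differentiable density $f$ with, among other conditions, bounded $f'/f$. The last condition excludes compactly supported errors, although these give her main example of consistency at jumps.

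Oosterhoff and van Zwet (1979) characterized contiguity of product measures, but the full sample is in general no longer contiguous for larger bandwidths. For random designs this causes no difficulty, because the observations in the band are conditionally i.i.d. (Kaufmann and Reiss 1992, Bugni et al. 2026). For fixed designs one can average the likelihood ratio over permutations. Lockhart (2016) did this for contiguous alternatives, following Čibisov, and predicted heuristically a larger range for exponential families. The closest results are those of Han and Niles-Weed (2024) and Liang and Han (2025). They bound the $\chi^2$-divergence between a randomly permuted independent sample and an i.i.d. sample in terms of the eigenvalues of an overlap matrix, or of the capacity and diameters of the family of distributions.

We show that, for translates of an arbitrary distribution, this divergence is controlled by a single Hellinger distance (Lemmas 1 and 2). From this we obtain a necessary and sufficient condition for asymptotic normality of the whole class of block invariant, asymptotically linear estimators, with no regularity assumption on $P$, $\mu$ or the design (Theorem 1). For equidistant designs we then determine the largest bandwidths and the error distributions which admit them (Theorem 2), and we treat the bandwidth $M^{-1/5}$ at jumps of generic size (Theorem 3).

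## 2 The model and the estimators

The band contains $n$ observations $Y_i=\mu(t_i)+Z_i$, where $Z_1,\dots,Z_n$ are independent with distribution $P$. We write $P_m$ for the distribution of $m+Z_1$ and $\|\cdot\|_P$ for the norm of $L^2(P)$. Dependence on $n$ is mostly suppressed.

The indices are split into two groups $I_1$ and $I_2$, and $s(i)$ denotes the group of $i$. At a jump we take $I_1=\{i:t_i\le t_0\}$. Without a jump we may take $I_2=\emptyset$. We compare $\mu$ with a step function with levels $\nu_1,\nu_2$, which may depend on $n$, and put

$$m_i=\mu(t_i)-\nu_{s(i)},\qquad \mathbb P_n=\bigotimes_{i=1}^nP_{\nu_{s(i)}},\qquad \mathbb Q_n=\bigotimes_{i=1}^nP_{\mu(t_i)}.$$

Each group is divided into *blocks*, of any number and sizes. A statistic or event is *invariant* if permuting the observations within blocks does not change it. If the blocks are single points, every estimator is invariant. The median, the Cauchy estimator and the least trimmed squares estimator with rectangular kernel are invariant for the blocks $I_1,I_2$. If $I_2=\emptyset$ and the design is symmetric about $t_0$, their versions weighted by an even kernel are invariant for the pairs of mirror points.

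An estimator $\hat\theta_n$ is *asymptotically linear* with centering constants $\tau_n$ and kernel weights $w_i$ if

$$\sqrt n\,(\hat\theta_n-\tau_n)-L_n\longrightarrow0\ \text{ in }\mathbb P_n\text{-probability},\qquad L_n=\frac1{\sqrt n}\sum_{i=1}^nw_i\,\psi_{s(i)}(Y_i-\nu_{s(i)}),\tag{1}$$

where $\psi_1,\psi_2\in L^2(P)$ are fixed and have mean zero. This is a property of the step model only. Assumption D) of Müller (2002) is the case of $w_i=1$ and fixed levels, with $\psi_1,\psi_2$ the centered translates of her influence function.

## 3 Asymptotic behavior

An invariant estimator does not know which observation of a block belongs to which design point. This suggests comparing $P$ with block averages. If $B$ is the block containing $i$, put

$$\bar P_i=\frac1{|B|}\sum_{j\in B}P_{m_j},\qquad H_i^2=H^2(\bar P_i,P)=\int\big(\sqrt{\bar p_i}-\sqrt p\,\big)^2 .$$

Here $\bar p_i$ and $p$ are densities with respect to a common dominating measure, which we omit from integrals. We use the following conditions.

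A) The weights are uniformly bounded and constant on blocks, and $n^{-1}\sum_{i\in I_s}w_i^2\to\beta_s$ for $s=1,2$.

B) The estimator $\hat\theta_n$ is invariant and satisfies (1).

C) $\sup_n\sum_{i=1}^nH_i^2<\infty$.

D) $\lim_{K\to\infty}\limsup_{n\to\infty}\sum_{i=1}^n\bar P_i(\bar p_i>Kp)=0$.

**Theorem 1** *Let $P$, $\mu$ and the design be arbitrary, and assume A).*

*a) If C) and D) hold, then for every estimator satisfying B) the distribution of $\sqrt n(\hat\theta_n-\tau_n)-b_n$ under $\mathbb Q_n$ converges to $\mathcal N(0,\sigma^2)$, where*

$$b_n=\frac2{\sqrt n}\sum_{i=1}^nw_i\int\psi_{s(i)}\sqrt{p\,\bar p_i}=O(1),\qquad\sigma^2=\beta_1\|\psi_1\|_P^2+\beta_2\|\psi_2\|_P^2 .$$

*b) If C) or D) fails, then for every estimator satisfying B) there is another one, $\tilde\theta_n$, which satisfies B) with the same $\tau_n,w_i,\psi_s$ and has $\limsup_n\mathbb Q_n(\tilde\theta_n=\tau_n+n)>0$.*

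So B) either implies asymptotic normality or does not even imply consistency. The necessity concerns the class of all estimators satisfying B). A particular estimator, or a smaller class such as the estimators which are also symmetric across the jump, may behave well under weaker conditions.

To make the criterion explicit, we turn to the *equidistant design*. Here $t_i=t_0+hx_i$ with $h\to0$ and $x_{i+1}-x_i=2/(n-1)$, and exactly $\lceil n\alpha\rceil$ of the $x_i$ are nonpositive, where $0<\alpha<1$. The total sample size $M$ is of order $n/h$. Thus $\sqrt n\,h\asymp1$ means $h\asymp M^{-1/3}$, and $\sqrt n\,h^2\asymp1$ means $h\asymp M^{-1/5}$.

In the *jump model* we have $I_1=\{i:t_i\le t_0\}$, $w_i=1$, and

$$\mu(t)=\mu_1(t)\ \text{ for }t\le t_0,\qquad\mu(t)=c+\mu_2(t)\ \text{ for }t>t_0 .$$

The functions $\mu_1,\mu_2$ take the value $\theta$ at $t_0$ and have derivatives $\mu_1',\mu_2'$ there.

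For $r=1,2$ we write $J_r<\infty$ if $P$ has a Lebesgue density $f$ whose $r$th weak derivative is $f^{(r)}=\chi f$ with $\chi\in L^2(P)$. Then $J_r=\int (f^{(r)})^2/f$ is the Fisher information of order $r$.

**Theorem 2** *Let the design be equidistant.*

*a) Consider the jump model with $\nu_1=\theta$, $\nu_2=\theta+c$ and any blocks, and let $\sqrt n\,h\to\gamma\in[0,\infty]$. If $\gamma<\infty$ and $J_1<\infty$, then C) and D) hold and*

$$b_n\to\gamma\Big(\alpha^2\mu_1'\int\psi_1f'-(1-\alpha)^2\mu_2'\int\psi_2f'\Big).$$

*b) Let $\mu$ be twice differentiable at $t_0$, $I_2=\emptyset$, $\nu_1=\mu(t_0)$ and $x_{n+1-i}=-x_i$, and let $i$ and $n+1-i$ always share a block. Assume A), $n^{-1}\sum w_ix_i^2\to\kappa$ and $\sqrt n\,h^2\to\gamma\in[0,\infty]$. If $\gamma<\infty$ and $J_2<\infty$, then C) and D) hold and*

$$b_n\to\frac{\gamma\kappa}2\Big(\mu'(t_0)^2\int\psi_1f''-\mu''(t_0)\int\psi_1f'\Big).$$

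*c) Conversely, let C) hold and $\gamma>0$. In the setting of a), if $(\mu_1',\mu_2')\ne(0,0)$, then $\gamma<\infty$ and $J_1<\infty$. In the setting of b), if $\mu'(t_0)\ne0$, then $\gamma<\infty$ and $J_2<\infty$.*

Theorem 1 and part a), with one-point blocks and $\gamma=1$, contain Müller's theorem. The role of $J_1$ is familiar from Shepp (1965). Part b) gives the rate $M^{-2/5}$ for every estimator satisfying B), although for $\gamma>0$ and $\mu'(t_0)\ne0$ the sequence $\mathbb Q_n$ is not contiguous to $\mathbb P_n$. For independent symmetric random shifts, $J_2$ was used by Sato and Watari (1993).

Theorem 1 also decides the irregular cases. In the setting of b) with $\mu'(t_0)\ne0$, let $f(z)$ be proportional to $(1-z^2)^{q-1}$ on $(-1,1)$. For $q>4$ we have $J_2<\infty$. For $0<q<4$ we show in Section 4 that C) and D) hold if and only if $h=o(M^{-1/(q+1)})$. For uniform errors the exact range is therefore $h=o(M^{-1/2})$.

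At a jump, part c) rules out bandwidths beyond $M^{-1/3}$ if (1) is known for one pair of levels only. Usually, however, it is known for a range of jump sizes, and then the levels can be adapted to $\mu$. Let $\bar\mu_s$ be the average of $\mu_s(t_i)$ over $I_s$, and put $\epsilon_n=\bar\mu_2-\bar\mu_1$.

**Theorem 3** *Consider the jump model with equidistant design and blocks $I_1,I_2$. Let $J_2<\infty$ and $\sqrt n\,h^2\to\gamma<\infty$. Let $\hat\theta_n$ be location equivariant. Suppose that for each $c$ in an open set $U$ it satisfies B) for the levels $(0,c)$, with $\tau_n=T(c)$ and $\psi_s=\psi_s^c$, where $T(c)$ and $\psi_s^c(z)$ are Borel functions of $c$ and $(c,z)$. Then, for all $c\in U$ outside a meagre set,*

$$\sqrt n\,\big(\hat\theta_n-\bar\mu_1-T(c+\epsilon_n)\big)$$

*is asymptotically normal under $\mathbb Q_n$ with expectation*

$$\frac\gamma6\Big(\alpha^3(\mu_1')^2\int\psi_1^cf''+(1-\alpha)^3(\mu_2')^2\int\psi_2^cf''\Big)$$

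*and variance $\alpha\|\psi_1^c\|_P^2+(1-\alpha)\|\psi_2^c\|_P^2$. Moreover, every subsequence has a further subsequence along which this holds for Lebesgue almost all $c\in U$.*

If $T=0$ on $U$, the estimator is thus consistent at these jumps. No uniformity in $c$ is assumed, and for this reason the exceptional set cannot be omitted (see the end of Section 4). The proof shows that it is empty if (1) holds locally uniformly in $c$ and $c\mapsto\psi_s^c$ is continuous in $L^2(P)$.

## 4 Proofs of the theorems

We need four lemmata. The first two concern a single block, of size $N$. In them $P$ and $m_1,\dots,m_N$ are arbitrary, and

$$\bar P=\frac1N\sum_{i=1}^NP_{m_i},\qquad H=H(\bar P,P),\qquad\ell_i=\frac{dP_{m_i}}{d\bar P}\in[0,N].$$

Lemma 1 is a quantitative form of the Choquet–Deny principle that a measure which is stationary under a random translation is invariant. The exchangeability step in its proof is the one behind the maximal correlation of partial sums (Dembo et al. 2001).

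**Lemma 1** *There is a universal constant $C_0$ such that, whenever $\sum a_i=0$, the function $g=N^{-1}\sum a_i\ell_i$ satisfies*

$$\int g^2\,d\bar P\le C_0\,H\,\Big(\frac1N\sum_{i=1}^Na_i^4\Big)^{1/2}.$$

**Proof**
We may assume $N^{-1}\sum a_i^4=1$. Let $(\xi_j,\eta_j)$, $j\ge1$, be independent uniform draws from the pairs $(a_i,m_i)$, independent of $Z\sim P$. Put $S_j=\eta_1+\dots+\eta_j$ and $\bar\xi_j=(\xi_1+\dots+\xi_j)/j$, so that $E\bar\xi_j^2\le1/j$. Let $p_j$, $j\ge0$, be densities of $Z+S_j$ with respect to one dominating measure. Thus $p_0$ and $p_1$ belong to $P$ and $\bar P$. Convolution does not increase the Hellinger distance, so $\|\sqrt{p_{j+1}}-\sqrt{p_j}\|_2\le H$.

The sets $\Omega_k=\{\max_{1\le j\le k}p_j\le4p_1\}$ decrease, and $\Omega_1=\mathbb R$. Outside $\Omega_k$ we have $\sqrt{p_1}\le\sum_{1\le j<k}|\sqrt{p_{j+1}}-\sqrt{p_j}|$. Hence

$$\bar P(\Omega_k^c)\le k^2H^2.\tag{2}$$

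Let $F\subset\Omega_k$ be measurable, $\phi=g1_F$ and $c_j=E[\xi_1\phi(Z+S_j)]$. Then $c_1=\|\phi\|_{\bar P}^2$, and $\int\phi^2p_j\le4\|\phi\|_{\bar P}^2$ for $1\le j\le k$. By exchangeability, $E[\xi_1\phi(z+S_j)]=E[\bar\xi_j\phi(z+S_j)]$ for each $z$. Since $Z+S_{j+1}=(Z+\eta_{j+1})+S_j$,

$$c_{j+1}-c_j=\int E[\bar\xi_j\phi(z+S_j)]\,\big(p_1(z)-p_0(z)\big).$$

The expectation is at most $j^{-1/2}(E\phi^2(z+S_j))^{1/2}$ in absolute value. Factorizing $p_1-p_0=(\sqrt{p_1}-\sqrt{p_0})(\sqrt{p_1}+\sqrt{p_0})$ and applying the Cauchy–Schwarz inequality, we get for $j<k$

$$|c_{j+1}-c_j|\le\frac H{\sqrt j}\Big[\Big(\int\phi^2p_{j+1}\Big)^{1/2}+\Big(\int\phi^2p_j\Big)^{1/2}\Big]\le\frac{4H}{\sqrt j}\|\phi\|_{\bar P}.$$

Also $|c_k|\le2\|\phi\|_{\bar P}\,(E[\bar\xi_k^21_F(Z+S_k)])^{1/2}$. Summing over $j$, dividing by $\|\phi\|_{\bar P}$ and squaring gives

$$\int_Fg^2\,d\bar P\le8\,E[\bar\xi_k^21_F(Z+S_k)]+128\,kH^2.\tag{3}$$

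To bound the expectation, write $\xi_j=\xi_j'+\xi_j''$, where $\xi_j'$ is $\xi_j1\{|\xi_j|\le\sqrt k\}$ minus its mean. Then

$$E(\xi_j')^2\le1,\quad E(\xi_j')^6\le64k,\quad E(\xi_j'')^2\le1/k,\quad E(\xi_j'')^4\le16 .$$

Rosenthal's inequality bounds the $q$th absolute moment, $q\ge2$, of a sum of $k$ independent copies of a centered variable $\xi$ by $C_q[(kE\xi^2)^{q/2}+kE|\xi|^q]$. So the averages satisfy $\|\bar\xi_k'\|_6^2\le Ck^{-1}$ and $\|\bar\xi_k''\|_4^2\le Ck^{-3/2}$ with a universal $C$. By Hölder's inequality, for an event $\mathcal E$ of probability at most $\varepsilon$,

$$E[\bar\xi_k^21_{\mathcal E}]\le2C\big(\varepsilon^{2/3}k^{-1}+\varepsilon^{1/2}k^{-3/2}\big).\tag{4}$$

If $H=0$, then (2) and (3) give $\int g^2d\bar P\le8/k$ for all $k$, and we are done. Otherwise choose $K\in\{1,2,4,\dots\}$ with $1/H\le K\le2/H$, which is possible as $H\le\sqrt2$. Partition $\mathbb R$ into $\Omega_K$ and the sets $F_k=\Omega_k\setminus\Omega_{2k}$, $k=1,2,4,\dots,K/2$.

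By (3), the set $\Omega_K$ contributes at most $8/K+128KH^2\le264H$. By (2), the event $Z+S_k\in F_k$ has probability at most $4\bar P(\Omega_{2k}^c)\le16k^2H^2$. So by (3) and (4) the contribution of $F_k$ is at most a universal multiple of

$$k^{1/3}H^{4/3}+k^{-1/2}H+kH^2 .$$

Each of these three terms has a geometric sum of order at most $H$ over the powers of two below $2/H$. □

**Lemma 2** *Let $R=\frac1{N!}\sum_\pi\bigotimes_iP_{m_{\pi(i)}}$, where $\pi$ runs over all permutations. Then, with $C_1=15C_0^2$,*

$$\int\Big(\frac{dR}{d\bar P^{\otimes N}}\Big)^2d\bar P^{\otimes N}\le\exp(C_1NH^2).$$

**Proof**
We start from an identity of Han and Niles-Weed (2024). The density is $\frac1{N!}\sum_\pi\prod_i\ell_{\pi(i)}(y_i)$, and expanding its square shows that the left side equals

$$\frac{N^N}{N!}\operatorname{per}A,\qquad A_{ij}=\frac1N\int\ell_i\ell_j\,d\bar P .$$

The matrix $A$ is positive semidefinite and $A\mathbf 1=\mathbf 1$.

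*A diagonal majorant.* We use the minimax argument known from Pietsch's factorization theorem. Lemma 1 says that $a^\top Aa\le C_0H\sqrt N(\sum a_i^4)^{1/2}$ for $a\perp\mathbf 1$. Let $\Sigma$ be positive semidefinite with $\Sigma\mathbf 1=0$ and $\operatorname{tr}\Sigma\le1$. Averaging over $a\sim\mathcal N(0,\Sigma)$ gives

$$\operatorname{tr}(A\Sigma)\le C_0H\sqrt{3N}\Big(\sum\Sigma_{ii}^2\Big)^{1/2}=\max_d\sum d_i\Sigma_{ii},$$

where $d$ ranges over the nonnegative vectors with $\sum d_i^2\le3C_0^2NH^2$. Both $\Sigma$ and $d$ range over compact convex sets. By the minimax theorem one such $d$ serves for all $\Sigma$, so that

$$a^\top Aa\le\sum d_ia_i^2\quad\text{for all }a\perp\mathbf 1.\tag{5}$$

Put

$$e_i=\min(d_i,\tfrac12),\qquad v_i=1-e_i,\qquad V=\sum v_i,\qquad\delta=\sum(d_i-e_i)\le\tfrac12\sum d_i^2 .$$

The matrix $A_0=\operatorname{diag}(e)+vv^\top/V$ also satisfies $A_0\mathbf 1=\mathbf 1$. For $x=a+t\mathbf 1$ with $a\perp\mathbf 1$ we thus have $Nt^2\le x^\top A_0x$ and, by (5),

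$$x^\top(A-A_0)x=a^\top(A-A_0)a\le\sum(d_i-e_i)a_i^2\le2\sum(d_i-e_i)x_i^2+2\delta t^2 .$$

Hence $A\preceq(1+2\delta/N)A_1$, where $A_1=\operatorname{diag}(u)+vv^\top/V$ and $u_i=2d_i-e_i$.

The permanent of a matrix is the quadratic form of its $N$th tensor power at a fixed vector. It is therefore monotone on positive semidefinite matrices, and $\operatorname{per}A\le\exp(2\delta)\operatorname{per}A_1$.

*The permanent of $A_1$.* Expanding over subsets $S$ of the indices,

$$\operatorname{per}A_1=\sum_S\frac{|S|!}{V^{|S|}}\prod_{i\in S}v_i^2\prod_{i\notin S}u_i=V\int_0^\infty\prod_i(u_i+v_i^2y)\exp(-v_iy)\,dy .$$

With $z_i=v_iy+u_i/v_i$, the $i$th factor is $v_i\exp(u_i/v_i)\,z_i\exp(-z_i)$. Moreover $\int_0^\infty z_i^N\exp(-Nz_i)\,dy\le N!/(N^{N+1}v_i)$. Hölder's inequality with $N$ equal exponents gives

$$\frac{N^N}{N!}\operatorname{per}A_1\le\frac VN\prod_iv_i^{1-1/N}\exp(u_i/v_i)\le\exp\sum_i\Big(\frac{u_i}{v_i}-e_i\Big),$$

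where we used $v_i\le\exp(-e_i)$ and $V/N\le\exp(-\sum e_i/N)$. The last sum equals $\sum(e_i^2+2(d_i-e_i))/v_i\le2\sum d_i^2+4\delta$. Altogether $\frac{N^N}{N!}\operatorname{per}A\le\exp(5\sum d_i^2)$. □

Han and Niles-Weed bound the same quantity by $\prod_{i\ge2}(1-\lambda_i)^{-1}$, where $1=\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $A$. That bound does not imply Lemma 2. To see this, take rationally independent $m_i$ and $k=\lceil\sqrt N\rceil$. Let $Z$ be a sum of $T$ independent draws from the $m_i$, where $\Pr(T=j)\propto\sin^2(\pi j/k)$ for $0\le j\le k$. Then $H=O(1/k)$, so $NH^2=O(1)$. But $Z+\eta_1$ reveals how often each $m_i$ was drawn. Hence $\lambda_2=\dots=\lambda_N=E(T+1)^{-1}$, and their bound is at least $\exp((N-1)/(k+1))$.

**Lemma 3** *Conditions C) and D) hold if and only if $\mathbb P_n(E_n)\to0$ implies $\mathbb Q_n(E_n)\to0$ for all sequences of invariant events $E_n$.*

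**Proof**
Subtracting the levels, we may assume $\nu_1=\nu_2=0$. Put $\bar{\mathbb Q}_n=\bigotimes_i\bar P_i$. The theorem of Oosterhoff and van Zwet (1979) states that $\bar{\mathbb Q}_n$ is contiguous to $\mathbb P_n$ if and only if C) holds and $\sum_i\bar P_i(\bar p_i\ge K_np)\to0$ whenever $K_n\to\infty$. The latter condition is equivalent to D).

The $\mathbb Q_n$-probability of an invariant event does not change if each block is permuted at random. Lemma 2, applied to each block, and the Cauchy–Schwarz inequality give

$$\mathbb Q_n(E_n)^2\le\exp\Big(C_1\sum_iH_i^2\Big)\,\bar{\mathbb Q}_n(E_n).$$

So C) and D) are sufficient.

For necessity it is enough to construct $E_n$ along a subsequence. Suppose that C) fails. The statistic $W=\sum_i\frac{\bar p_i-p}{\bar p_i+p}(Y_i)$, with $0/0=0$, is invariant. Its expectations under $\mathbb Q_n$ and $\mathbb P_n$ differ by

$$\Delta=\sum_i\int\frac{(\bar p_i-p)^2}{\bar p_i+p}\ge\sum_iH_i^2,$$

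and both variances are at most $\Delta$. Along a subsequence $\Delta\to\infty$. There, by Chebyshev's inequality, $E_n=\{W-E_{\mathbb P_n}W>\Delta/2\}$ satisfies $\mathbb P_n(E_n)\to0$ and $\mathbb Q_n(E_n)\to1$.

Suppose that C) holds and D) fails. Along a subsequence there are $K_n\to\infty$ such that the sets $F_i=\{\bar p_i>K_np\}$ satisfy $\sum_iP_{m_i}(F_i)=\sum_i\bar P_i(F_i)\ge\varepsilon>0$. The event $E_n$ that $Y_i\in F_i$ for some $i$ is invariant, and

$$\mathbb Q_n(E_n)\ge1-\exp(-\varepsilon),\qquad\mathbb P_n(E_n)\le(\sqrt{K_n}-1)^{-2}\sum_iH_i^2\to0 .\qquad\square$$

**Proof of Theorem 1**
b) Take events $E_n$ violating the property in Lemma 3. Put $\tilde\theta_n=\tau_n+n$ on $E_n$ and $\tilde\theta_n=\hat\theta_n$ elsewhere.

a) The remainder in (1) is invariant, so by Lemma 3 it tends to zero in $\mathbb Q_n$-probability. It remains to treat $L_n-b_n$. Since $\int\psi_sp=0$, the Cauchy–Schwarz inequality gives

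$$|b_n|\le2\max_i|w_i|\,\Big(\sum_iH_i^2\Big)^{1/2}\max_s\|\psi_s\|_P.\tag{6}$$

First let $\psi_1,\psi_2$ be bounded. As the weights are constant on blocks,

$$E_{\mathbb Q_n}L_n-b_n=\frac1{\sqrt n}\sum_iw_i\int\psi_{s(i)}\big(\sqrt{\bar p_i}-\sqrt p\,\big)^2\to0.\tag{7}$$

For the same reason,

$$\operatorname{Var}_{\mathbb Q_n}L_n=\frac1n\sum_iw_i^2\big(\operatorname{Var}_{\bar P_i}\psi_{s(i)}-a_i^2\big),\qquad a_i=\int\psi_{s(i)}\,d(P_{m_i}-\bar P_i).$$

Here $\operatorname{Var}_{\bar P_i}\psi_s=\|\psi_s\|_P^2+O(H_i)$. The $a_j$ are bounded and sum to zero on each block. The average of $a_j^2$ over the block of $i$ equals $\int g\,\psi_{s(i)}\,d\bar P_i$ with $g$ from Lemma 1, and so it is $O(H_i^{1/2})$. By C), $n^{-1}\sum H_i^{1/2}\to0$. Hence the variance tends to $\sigma^2$. The summands of $L_n$ are independent and uniformly $O(n^{-1/2})$, so Lindeberg's theorem gives the limit $\mathcal N(0,\sigma^2)$.

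In general, approximate $\psi_s$ in $L^2(P)$ by bounded centered functions $\psi_{s,l}$. If $l=l_n\to\infty$ slowly enough, then $L_n-b_n$ formed with $\psi_{s,l_n}$ still has the limit $\mathcal N(0,\sigma^2)$. By (6), the replacement changes $b_n$ by $o(1)$. It changes $L_n$ by an invariant statistic which tends to zero in $L^2(\mathbb P_n)$, and hence in $\mathbb Q_n$-probability by Lemma 3. □

The last lemma verifies C) and D) for any design. Let $\bar m_i$ be the average of the $m_j$ over the block of $i$. The integral inequality at the start of the proof is known (Sato and Watari 1993; see also Bobkov 2024).

**Lemma 4** *Assume A). Let $r\in\{1,2\}$, $J_r<\infty$, $\max_i|m_i|\to0$ and $\sum_i(\bar m_i^2+m_i^{2r})=O(1)$. Then C) and D) hold, and*

$$b_n=\frac1{\sqrt n}\sum_{i=1}^nw_i\sum_{l=1}^r\frac{(-m_i)^l}{l!}\int\psi_{s(i)}f^{(l)}+o(1).\tag{8}$$

**Proof**
Put $\varphi=f^{1/2}$ and $\omega=f^{1/(2r)}$. We first show that $\varphi\in W^{r,2}$ and $\omega\in W^{1,2r}$. For $r=1$, the derivative of $(f+\varepsilon)^{1/2}$ has squared $L^2$-norm at most $J_1/4$, and we let $\varepsilon\downarrow0$.

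For $r=2$, the function $f'$ is bounded and vanishes at infinity, because $f,f''\in L^1$. Integration by parts gives

$$\int\frac{(f')^4}{(f+\varepsilon)^3}=\frac32\int\frac{(f')^2f''}{(f+\varepsilon)^2}<\infty .$$

By the Cauchy–Schwarz inequality the left side is at most $9J_2/4$. Thus $((f+\varepsilon)^{1/4})'$ is bounded in $L^4$ and $((f+\varepsilon)^{1/2})''$ is bounded in $L^2$. Letting $\varepsilon\downarrow0$ gives $\omega'\in L^4$ and $\varphi''\in L^2$. As $\varphi\in L^2$, also $\varphi'\in L^2$, and so $J_1<\infty$.

*Condition C).* A subscript $m$ denotes translation by $m$. Let $m,m'$ be independent uniform draws from the $m_j$ in the block of $i$, so that $\bar p_i=E\varphi_m^2$. For $r=1$, convexity gives $H_i^2\le\|\varphi'\|_2^2\,Em^2$. For $r=2$ we have pointwise

$$\operatorname{Var}\varphi_m=\tfrac12E\big[(\omega_m-\omega_{m'})^2(\omega_m+\omega_{m'})^2\big]\le2\big(E(\omega_m-\omega_{m'})^4\big)^{1/2}\sqrt{\bar p_i}.$$

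Therefore $0\le\sqrt{\bar p_i}-E\varphi_m\le2(E(\omega_m-\omega_{m'})^4)^{1/2}$. We combine this with $\|\omega_m-\omega_{m'}\|_4\le|m-m'|\,\|\omega'\|_4$ and Taylor's formula for $\varphi_m$ in $L^2$, and obtain

$$H_i\le|\bar m_i|\,\|\varphi'\|_2+\tfrac12Em^2\,\|\varphi''\|_2+8(Em^4)^{1/2}\|\omega'\|_4^2 .$$

In both cases C) follows.

*Condition D).* By convexity,

$$\bar P_i(\bar p_i>32f)\le2\int(\bar p_i-16f)_+\le2E\int(f_m-16f)_+\le32\,E\int_{\{\omega_m>2\omega\}}(\omega_m-\omega)^{2r}.$$

The last integral is $o(m^{2r})$ as $m\to0$. Indeed, $(\omega_m-\omega)/m\to-\omega'$ in $L^{2r}$, the indicator of $\{\omega_m>2\omega\}$ tends to zero on $\{\omega>0\}$, and $\omega'=0$ almost everywhere on $\{\omega=0\}$. Summation over $i$ gives D).

*The bias.* Suppose that each $\psi_s$ is a constant plus a function in $C_c^\infty$. Then (8) follows from (7), Taylor expansion of $\psi_s$ and integration by parts, since

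$$n^{-1/2}\sum|m_i|^{r+1}\le\max|m_i|\,\Big(\sum m_i^{2r}\Big)^{1/2}\to0 .$$

Such functions are dense among the centered functions of $L^2(P)$. Both $b_n$ and the sum in (8) are linear in $(\psi_1,\psi_2)$ with norms bounded in $n$. For $b_n$ this is (6). For the sum it follows from $\sum_{I_s}w_im_i=\sum_{I_s}w_i\bar m_i$ and the Cauchy–Schwarz inequality. So (8) holds in general. □

**Proof of Theorem 2**
a) We have $m_i=h\mu_{s(i)}'x_i+o(h)$ uniformly in $i$, and $\sum\bar m_i^2\le\sum m_i^2=O(1)$. Moreover $n^{-1}\sum_{I_1}x_i\to-\alpha^2$ and $n^{-1}\sum_{I_2}x_i\to(1-\alpha)^2$. Apply Lemma 4 with $r=1$.

b) Now $m_i=h\mu'(t_0)x_i+\frac12h^2\mu''(t_0)x_i^2+o(h^2)$. The $x_i$ sum to zero on each block, so $\bar m_i=O(h^2)$ and $\sum w_ix_i=0$. Apply Lemma 4 with $r=2$.

c) Choose a group $I_s$ with nonzero slope, and let $\bar P$ be the average of $P_{m_i}$ over $I_s$. By convexity and C), $H(\bar P,P)=O(n^{-1/2})$. Let $\phi\in C_c^\infty$. Below, $C$ denotes constants independent of $\phi$. Since $|\int\phi\,d(\bar P-P)|\le H(\bar P,P)(\|\phi\|_{\bar P}+\|\phi\|_P)$ and $\|\phi\|_{\bar P}\to\|\phi\|_P$,

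$$\limsup_n\sqrt n\,\Big|\int\phi\,d(\bar P-P)\Big|\le C\|\phi\|_P.\tag{9}$$

In the setting of a), the integral is $h(k\int\phi'dP+o(1))$, where $k=-\alpha\mu_1'$ or $k=(1-\alpha)\mu_2'$ is nonzero. Some $\phi$ has $\int\phi'dP\ne0$, since $P$ is not a multiple of Lebesgue measure. Hence $\gamma<\infty$. As $\gamma>0$, we also get $|\int\phi'dP|\le C\|\phi\|_P$ for all $\phi$.

In the setting of b), Lemma 1 with $a_i=x_i$ gives

$$h\,\Big|\tfrac13\mu'(t_0)\int\phi'dP+o(1)\Big|=\Big|\frac1n\sum_ix_i\int\phi\,dP_{m_i}\Big|\le Cn^{-1/4}\|\phi\|_{\bar P}.$$

As before, $\gamma<\infty$ and $|\int\phi'dP|\le C\|\phi\|_P$. The integral in (9) is now $\frac16h^2\int(\mu''(t_0)\phi'+\mu'(t_0)^2\phi'')\,dP+o(h^2)$. Therefore $|\int\phi''dP|\le C\|\phi\|_P$ as well.

Finally, suppose that $|\int\phi^{(r)}dP|\le C\|\phi\|_P$ for all $\phi$. We argue as in Huber's characterization of Fisher information. By the Riesz representation theorem, the $r$th distributional derivative of $P$ is $\chi P$ with $\chi\in L^2(P)$. This is a finite signed measure, so $P$ has a Lebesgue density $f$, and $f^{(r)}=\chi f$. Thus $J_r<\infty$. □

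*The example with $0<q<4$.* A fixed proportion of the $|m_i|$ are of exact order $h$, so $\sum_i\bar P_i(f=0)$ is at least a constant times $nh^q$. Hence D) requires $nh^q\to0$.

Conversely, within distance $2\max|m_j|$ of $\pm1$ both $P$ and $\bar P_i$ have mass $O(h^q)$. At a point of $(-1,1)$ at a larger distance $y$ from $\pm1$, Taylor's formula and $\bar m_i=O(h^2)$ give $\bar p_i-f=O(h^2y^{q-3})$. Thus

$$H_i^2=O\Big(h^q+h^4\int_h^1y^{q-5}dy\Big)=O(h^q).$$

Since $\bar P_i(\bar p_i>4f)\le4H_i^2$, the condition $nh^q\to0$ implies C) and D).

**Proof of Theorem 3**
Let $\rho_n(c)$ be the expectation of $\min(1,|\cdot|)$ applied to the remainder in (1) for the levels $(0,c)$. The functions $\rho_n$ are Borel and tend to zero pointwise on $U$. Note that $\epsilon_n\to0$ and that $\epsilon_n$ does not depend on $c$. Suppose first that $c$ satisfies

$$\rho_n(c+\epsilon_n)\to0,\qquad\|\psi_s^{c+\epsilon_n}-\psi_s^c\|_P\to0\quad(s=1,2).\tag{10}$$

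Choose $\nu_1=\bar\mu_1$ and $\nu_2=c+\bar\mu_2$. By equivariance and (10), B) holds for these levels with $\tau_n=\bar\mu_1+T(c+\epsilon_n)$ and $\psi_s=\psi_s^c$. Moreover $\bar m_i=0$, $m_i=O(h)$, and

$$\frac1{\sqrt n}\sum_{I_1}m_i^2\to\frac\gamma3\alpha^3(\mu_1')^2,\qquad\frac1{\sqrt n}\sum_{I_2}m_i^2\to\frac\gamma3(1-\alpha)^3(\mu_2')^2 .$$

Lemma 4 with $r=2$ and Theorem 1 give the asserted limit. The same reasoning applies along subsequences.

It remains to establish (10). As $L^2(P)$ is separable, for each $k$ we can cover $U$ by countably many bounded Borel sets $U_{kl}\subset U$ with two properties: on $U_{kl}$ each $\psi_s^c$ varies by at most $1/k$ in norm, and $\sup_{U_{kl}}\rho_n\le1/k$ for all large $n$. So (10) holds if every $U_{kl}$ which contains $c$ also contains $c+\epsilon_n$ for all large $n$.

Each $U_{kl}$ differs from an open set by a meagre set $D_{kl}$. The required property therefore holds for all $c$ outside the union of the sets $D_{kl}$ and $D_{kl}-\epsilon_n$, and this union is meagre.

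For the last assertion we use the subsequence device of Bahadur (1964). We have $1_{U_{kl}}(\cdot+\epsilon_n)\to1_{U_{kl}}$ in $L^1(\mathbb R)$. By diagonalization, every subsequence has a further subsequence along which this convergence holds almost everywhere for all $k,l$. Along it, (10) holds for almost all $c$. □

*The exceptional set.* Suppose that $\sqrt n|\epsilon_n|\to\infty$, as happens if $\gamma>0$ and $\alpha\mu_1'+(1-\alpha)\mu_2'\ne0$. Fix $c_0\in U$. Let $\hat q_1,\hat q_2$ be the sample quantiles of the two groups, of an order at whose population quantile $f$ is positive. They are $\sqrt n$-consistent in every step model. Consider the invariant event

$$E_n=\{|\hat q_2-\hat q_1-c_0-\epsilon_n|<|\epsilon_n|/2\}.$$

Its probability tends to zero for each fixed pair of levels. For $c=c_0$, Lemmas 3 and 4 with the levels of the preceding proof give $\mathbb Q_n(E_n)\to1$. Replacing $\hat\theta_n$ by $\hat q_1+n$ on $E_n$ thus preserves the assumptions of Theorem 3 and destroys its conclusion at $c_0$.
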